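# How Long Can Bayesian Averaging Beat Every Tree Augmented Naive Bayes Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian average of all Tree Augmented Naive Bayes (TAN) models can be computed exactly, and the resulting classifier, TBMATAN, tends to improve on a single TAN in experiments. We determine how long it can stay ahead of the *best* TAN model, given $N$ independent observations on $n$ attributes, with bounded numbers of classes and attribute values. For every source and every prior, its advantage is $O(\sqrt{n\log n/N})$ under any bounded loss that is nondecreasing and concave in the odds against the true class. Such losses include the capped log score and the soft error (the probability given to wrong classes), but not the error rate itself. Conversely, we construct sources on which, for $n\le N=o(n\log n)$, the error rate and soft error of TBMATAN tend to zero while those of every TAN model are at least $1/10$. The worst-case threshold in soft error is therefore $\Theta(n\log n)$ observations. Two further examples concern $N\to\infty$. In one, TAN is almost always right and TBMATAN is almost always wrong. In the other, the numerical approximation SSTBMATAN, with a large enough range constant, has lower soft error than every exact Bayesian average of TAN models.

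## 1. Introduction

Tree Augmented Naive Bayes (Friedman, Geiger, & Goldszmidt, 1997) extends Naive Bayes with a tree of dependencies among the attributes. The usual learning algorithm commits to one tree, even when the data support many trees about equally well.

Building on Meila and Jaakkola (2000), Cerquides and López de Mántaras (2003, 2005) showed that this commitment can be avoided. Under a decomposable prior, the average over all trees and parameters reduces to a determinant. Their classifier TBMATAN improved on TAN for most of their datasets, at the price of cubic classification time. They observed that the improvement shrinks as the dataset grows, and attributed this to the posterior concentrating around one tree. They left open how to tell in advance whether averaging will pay off.

In this paper we answer a worst-case form of that question. Once $N$ is much larger than $n\log n$, no prior, tractable or not, gives an average with appreciably lower soft error than the best single TAN model. Our main construction shows that this is the right threshold, including the logarithm. Until then, TBMATAN with its default prior can learn a parity-like concept that no TAN model can represent.

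Section 2 fixes the notation and discusses earlier results. Section 3 gives the lower bound, and section 4 the construction that matches its threshold. Section 5 shows that on large datasets exact averaging can be very harmful, and that the approximation SSTBMATAN is not subject to the lower bound. Section 6 concludes. The proofs are in the appendices.

## 2. Tree Augmented Naive Bayes and its Averages

### 2.1 Formalization and Notation

There are $n\ge2$ attributes, each with at most $r\ge 2$ values, and a class with $\kappa$ values. A *source* is any distribution over observations $(x,c)$; it need not be a TAN. The dataset $D$ consists of $N$ independent observations from the source, and the test observation is one more.

A TAN model $M$ is a Bayesian network in which the class is a parent of every attribute and the remaining arcs form a rooted spanning tree on the attributes. We take all parameters to be positive, and write $\mathcal M$ for the set of these models.

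Let $p$ be the probability that a classifier gives to the true class of the test observation. Its *error rate* is the probability that the true class is not the unique most probable one. Its *soft error* is $\mathbb E[1-p]$. For learned classifiers, these quantities are also averaged over $D$.

We call $\varphi:[1,\infty)\to[0,1]$ *admissible* if it is nondecreasing and concave, and we write $L_\varphi=\mathbb E\,\varphi(1/p)$. Three losses of this form are:

- the soft error $1-p$;
- the capped log score $\min(-\ln p,B)/B$;
- the capped odds $\min(1,(1-p)/p)$, whose mean is at least the error rate.

### 2.2 The Classifiers

Given a prior $\Pi$ on $\mathcal M$ that does not depend on $D$, the *Bayesian average* classifies according to

$$P_D(x,c)=\int P_M(x,c)\,\Pi(dM\mid D).$$

**TBMATAN** is this average under the default prior of Cerquides and López de Mántaras (2003). That prior is uniform over trees and has uniform Dirichlet hyperparameters with a fixed equivalent sample size $\lambda>0$.

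Let $\hat P$ be the mixture of the empirical and uniform distributions in proportion $N:\lambda$. For an edge $ab$ and a spanning tree $T$, put

$$\psi_{ab}(x,c)=\frac{\hat P(x_a,x_b\mid c)}{\hat P(x_a\mid c)\hat P(x_b\mid c)},\qquad \hat P_T(x,c)=\hat P(c)\prod_a\hat P(x_a\mid c)\prod_{e\in T}\psi_e(x,c).$$

Their closed form evaluates

$$P_D(x,c)=\frac{\sum_T \hat P_T(x,c)\prod_{e\in T}W_e}{\sum_T\prod_{e\in T}W_e}.\tag{1}$$

All our examples have classes $c=\pm1$ and four-valued attributes. In that case, up to a factor common to all edges,

$$W_{ab}=\frac{\prod\Gamma\big(N_{ab}(x_a,x_b,c)+\lambda/32\big)}{\prod\Gamma\big(N_a(x_a,c)+\lambda/8\big)\;\prod\Gamma\big(N_b(x_b,c)+\lambda/8\big)},\tag{2}$$

where $N_{ab},N_a,N_b$ are tables of counts and each product runs over the cells of its table. The *margin* of a two-class classifier is $\ln(p/(1-p))$.

**TAN+MS** is their single-tree baseline. It uses $\hat P_T$ for a spanning tree of maximum total conditional mutual information under $\hat P$.

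**SSTBMATAN** is their remedy for the ill-conditioning of the determinant. For a range constant $K$, it replaces $W_e$ in equation 1 by

$$\tilde W_e=10^{-K}(W_e/W_{\min})^{s},\qquad s=\min\{1,\;K/\log_{10}(W_{\max}/W_{\min})\}.$$

### 2.3 Earlier Results

Berk (1966) showed that a misspecified posterior accumulates on the models closest to the source, possibly without settling on one. Responding to experiments by Domingos (2000), Minka (2000) argued that Bayesian averaging should not be regarded as model combination. Clarke (2003) and Masegosa (2020) study its suboptimality under misspecification. Grünwald and van Ommen (2017) show that a misspecified Bayesian mixture can nevertheless predict better than all its components. To our knowledge, no earlier work determines how long this can last for TAN classifiers.

The closest finite-sample results for trees concern the joint likelihood. Bhattacharyya, Gayen, Price, and Vinodchandran (2021) prove that finding a tree within $\varepsilon$ of the best likelihood can require $\Omega(n^2/\varepsilon^2)$ observations. Bhattacharyya, Gayen, George John, Sen, and Vinodchandran (2024) give guarantees in Kullback–Leibler divergence for exponentially weighted mixtures of trees. We borrow from the former paper the idea of accumulating many nearly tied edge choices.

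Grünwald and Langford (2004) show that Bayesian classification with a conditional likelihood can be inconsistent, using a family of infinite VC dimension. In their setting the long-run error rate is still at most the binary entropy of the best error rate. Section 5.1 shows that no such protection exists for TBMATAN, which uses the joint likelihood. We also take from their paper the device of mixing easy and hard observations.

## 3. A Lower Bound for Every Prior

### 3.1 Adding the Test Observation to the Dataset

Let $D^+$ be $D$ together with the test observation $(x,c)$. Bayes' rule gives $\Pi(dM\mid D^+)=P_M(x,c)\,\Pi(dM\mid D)/P_D(x,c)$, and therefore

$$\frac1{P_D(c\mid x)}=\int\frac1{P_M(c\mid x)}\,\Pi(dM\mid D^+).\tag{3}$$

This is a conditional version of the harmonic mean identity used in Bayesian cross-validation (Gelfand & Dey, 1994). Under an admissible loss, it implies that the average does no better than one model drawn after seeing the answer. The gain from averaging is thus limited by how much a single model can overfit.

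### 3.2 The Bound

**Theorem 1.** *There is an absolute constant $C$ such that, for every source, every prior on $\mathcal M$, every admissible $\varphi$ and every $N$,*

$$L_\varphi(\text{Bayesian average})\;\ge\;\mathbb E\,L_\varphi(M^+)-C\sqrt{\frac{\kappa r^2\,n\log n}{N+1}},$$

*where $M^+$ is drawn from the posterior given $N+1$ observations and evaluated on a fresh one. In particular, the bound holds with $\inf_{M\in\mathcal M}L_\varphi(M)$ in place of $\mathbb E\,L_\varphi(M^+)$.*

The proof is in appendix B.1. It makes no assumption about concentration of the posterior.

The capped odds give a consequence for accuracy. Suppose the average gives the true class probability at least $1-\varepsilon$, except with probability $\varepsilon\le1/2$. Then a single posterior draw has error rate at most $3\varepsilon$ plus the square-root term. That draw classifies in time linear in $n$.

## 4. Reaching the Threshold

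### 4.1 The Source

Let $k=\lfloor n^{1/8}\rfloor$. We form $k$ groups of attributes. Each group has $k$ *hubs*, and the remaining $n-k^2$ attributes, called *probes*, are divided among the groups as evenly as possible.

A hub is a pair of signs $H=(H^+,H^-)$, and a probe is a pair of signs $(S,U)$. We use signs as superscripts, so $H^{cS}$ means $H^+$ when $cS=1$ and $H^-$ otherwise. An edge between a probe and a hub of its own group is a *spoke*.

To generate an observation, draw a uniform class $c$ and, independently, one of two types. All choices below are independent unless stated otherwise.

- **Easy, with probability $1/5$.** In each group, all hubs equal one uniform pair $z=(z^+,z^-)$. Each probe of the group has $S$ uniform, and $U=z^{cS}$ with probability $3/4$.
- **Hard, with probability $4/5$.** Draw one uniform sign $\gamma$ for the whole observation. In each group, the coordinates $H_1^{c\gamma},\dots,H_k^{c\gamma}$ are independent uniform signs, while $H_1^{-c\gamma},\dots,H_k^{-c\gamma}$ all equal one uniform sign. Each probe has $U$ uniform, and $S=\gamma$ with probability $5/8$.

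In a hard observation, the probes reveal $\gamma$ and the hubs reveal $c\gamma$. The class is the product of the two.

### 4.2 The Separation

**Theorem 2.** *On this source:*

1. *Every TAN model has error rate and soft error at least $1/10$.*
2. *If $n\to\infty$ and $n\le N=o(n\log n)$, then the error rate and soft error of TBMATAN tend to $0$.*

The proof is in appendix B.2. Informally, the easy observations teach each probe to predict $U$ from coordinate $cS$ of a hub. All $k$ hubs are equally good for this purpose. Most probes settle on one hub by chance, but a fraction of order $\sqrt{\log k/N}$ remain undecided.

On a hard observation $U$ is pure noise, so an undecided probe gains likelihood when its candidate hubs disagree and their predictions cancel. Disagreement is more frequent under the true class. These gains add up to order $n\sqrt{\log k/N}$, against noise of order $\sqrt n$.

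### 4.3 Combining the Two Bounds

Consider two classes and $n$ four-valued attributes. Let $N^*(n)$ be the largest $N$ at which, for some source, the soft error of TBMATAN is at least $1/20$ below that of every TAN model.

**Corollary.** *$N^*(n)=\Theta(n\log n)$. The same holds if the prior may be chosen freely.*

Theorem 1 gives the upper bound. If $N^*(n)=o(n\log n)$ along a subsequence, then Theorem 2 with $N=\max(n,N^*(n)+1)$ gives a contradiction.

## 5. Behavior on Large Datasets

We now fix the source and let $N$ grow.

### 5.1 Averaging Can Reverse Correct Predictions

Theorem 1 has no converse.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is a source, with two classes and $\mathrm{poly}(1/\varepsilon)$ four-valued attributes, on which the following holds for all sufficiently large $N$. TAN+MS and a model drawn from the TBMATAN posterior both have error rate at most $\varepsilon$, while TBMATAN has error rate at least $1-\varepsilon$.*

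The proof is in appendix B.3. A majority vote could not behave this way, since it errs at most twice as often as a random voter. Equation 1 averages joint probabilities instead. In our example the plausible trees all give the true class the same limiting likelihood, so only the wrong class benefits from averaging.

### 5.2 SSTBMATAN Escapes the Lower Bound

**Theorem 4.** *For every $\varepsilon>0$ there are a source, with two classes and four-valued attributes, and a constant $K_0$ such that:*

1. *Every TAN model has error rate and soft error at least $1/10$. Hence every Bayesian average of TAN models has soft error at least $1/10-o(1)$ as $N\to\infty$.*
2. *For each $K\ge K_0$ and all sufficiently large $N$, SSTBMATAN has error rate and soft error at most $\varepsilon$.*

The proof is also in appendix B.3. The constant $K_0$ depends on $\varepsilon$, and we do not claim that the value $K=5$ of the original implementation suffices.

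### 5.3 Interpretation

Cerquides and López de Mántaras suggested that the spread of the posterior might predict when averaging helps. The sample size alone rules out a substantial gain over a posterior draw, for admissible losses, once $N\gg n\log n$. Spread alone does not guarantee a gain: in Theorem 3 it persists as $N\to\infty$ and is the cause of the failure.

They also found SSTBMATAN slightly better than TBMATAN on many datasets. Theorem 4 shows that such a difference can be systematic. The limit in Theorem 1 comes from weighting trees by their posterior, and the same determinant with other weights can get past it.

## 6. Conclusions and Future Work

For bounded numbers of classes and values, a Bayesian average of TAN models can keep a constant advantage in soft error over every single TAN for order $n\log n$ observations, and no longer. TBMATAN with its default prior already reaches this threshold, so other priors can extend it by at most a constant factor.

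These are worst-case results with large constants, and we have not studied how often the effects appear in real data. Three questions remain open:

- Is $\sqrt{n\log n/N}$ the exact rate at which the advantage decays beyond the threshold?
- Can the average keep a lower *error rate* than every TAN beyond the threshold, by being right with little confidence?
- What is the corresponding bound against TAN+MS, which Theorem 1 does not cover?

## Appendix A. Preliminaries

### A.1 Standard Results

**Fact 1** (Warren, 1968; in the form used by Goldberg & Jerrum, 1995). If $v\ge d$, then $v$ polynomials of degree at most $t$ in $d$ real variables take at most $(8etv/d)^d$ sign vectors in $\{-,0,+\}^v$.

**Fact 2** (Dudley, 1978; see Devroye & Lugosi, 2001). For a family of sets of VC dimension $v\ge1$ and $m$ independent observations, the expected largest difference between frequency and probability is $O(\sqrt{v/m})$.

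**Fact 3** (binomial estimates). Let $R$ be a sum of $m$ independent uniform signs. Each value of $R$ has probability $O(m^{-1/2})$. For an absolute constant $C$, we have $\Pr(R\ge a\sqrt m)\ge e^{-Ca^2}$ whenever $1\le a\le\sqrt m/C$.

### A.2 The Edge Weights

For fixed $a>0$, Stirling's formula gives $\ln\Gamma(m+a)=m\ln m-m+O(\log N)$ uniformly over integers $0\le m\le N$. Substituting into equation 2,

$$\ln W_e=N\hat I_e+b_D+O(\log N).\tag{4}$$

Here $\hat I_e$ is the empirical mutual information of the endpoints of $e$ given the class, and $b_D$ does not depend on $e$.

### A.3 An Obstruction for Single Models

This is the usual parity argument against low-order threshold functions (Minsky & Papert, 1969).

**Lemma 1.** *Suppose there are eight maps $\tau$ on attribute vectors, with signs $\chi(\tau)$, such that:*

- *each map $(x,c)\mapsto(\tau x,\chi(\tau)c)$ preserves a distribution $Q$;*
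- *$\sum_\tau\chi(\tau)f(\tau x)=0$ for every function $f$ of at most two attributes.*

*Then every TAN model has error rate and soft error at least $1/8$ under $Q$.*

**Proof.** The log odds $F(x)=\ln\big(P_M(x,+1)/P_M(x,-1)\big)$ is a sum of functions of at most two attributes. So the eight margins $c\chi(\tau)F(\tau x)$ add up to zero. The smallest is some $-a\le0$, which is an error. The second smallest is at most $a$, so these two soft errors add up to at least $(1+e^{-a})^{-1}+(1+e^{a})^{-1}=1$. Average over $Q$. ∎

## Appendix B. Detailed Development

### B.1 Proof of Theorem 1

Draw $M^+$ from $\Pi(\cdot\mid D^+)$. By equation 3 and Jensen's inequality,

$$L_\varphi(\text{Bayesian average})\ge\mathbb E\,\varphi\big(1/P_{M^+}(c\mid x)\big).$$

The joint law of $M^+$ and the observations in $D^+$ is unchanged when those observations are permuted. The right side therefore equals $\mathbb E\,\hat L(M^+)$, where $\hat L$ is the mean loss over $D^+$. It remains to bound $\mathbb E\sup_M\big(L_\varphi(M)-\hat L(M)\big)$.

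Write $\varphi(1/p)=\int_0^1\mathbf 1[\varphi(1/p)>t]\,dt$. For fixed $t$, the event inside has the form $p<s$ or $p\le s$. Whether it holds at $(x,c)$ is decided by the sign of

$$P_M(x,c)-s\sum_{c'}P_M(x,c').$$

For a fixed rooted tree, this is a polynomial of degree at most $n+1$ in at most $d=\kappa r^2n$ parameters. There are $n^{n-1}$ rooted trees. If these events shatter $v\ge d$ observations, Fact 1 gives

$$2^v\le n^{n-1}\big(8e(n+1)v/d\big)^d,$$

so $v=O(d\log n)$. Apply Fact 2 for each $t$ and integrate. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Single Models

Consider three commuting involutions:

- $\tau_1$ swaps the coordinates of every hub, and has sign $-1$;
- $\tau_2$ negates $S$ in every probe, and has sign $-1$;
- $\tau_3$ negates both coordinates of every hub, and has sign $+1$.

They generate eight maps, whose signs we define multiplicatively. With the corresponding change of class, each preserves the law of hard observations. For $\tau_2$, this follows by negating $\gamma$ as well.

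A function involving no hub cancels under $\tau_1$, and one involving no probe cancels under $\tau_2$. A function of one hub and one probe, after summing over $\tau_3$, depends on the hub only through $H^+H^-$. It then cancels under $\tau_1$. Lemma 1 gives the bound $\frac45\cdot\frac18=\frac1{10}$, which proves part 1.

#### B.2.2 Pairwise Statistics

For part 2, put $\alpha=\sqrt{\ln N/N}$ and $\rho=1/10$. The hypotheses imply that $\ln k$, $\ln n$ and $\ln N$ have the same order, and that $n\alpha/\sqrt n\to\infty$. "With high probability" means with probability tending to one. Implied constants depend only on $\lambda$.

Fix a probe. For the hubs $H_j$ of its group, define

$$y_j=UH_j^{cS},\qquad y_j'=UH_j^{-cS}.$$

Call an observation *free* for this probe if it is hard and $S=\gamma$. This has probability $1/2$. The definition of the source gives two properties.

**(a)** In a free observation, $y_1,\dots,y_k$ are independent uniform signs. In any other observation they are all equal.

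**(b)** For each $j$, the tuple $(c,S,U,y_j')$ is uniform and independent of the vector $(y_1,\dots,y_k)$. This holds separately for easy, free and remaining hard observations.

Since $\mathbb E y_j=\frac15\cdot\frac12=\rho$, a cell in the table of a spoke has probability $(1+\rho y_j)/32$. By Pinsker's inequality, a spoke has conditional mutual information at least $\rho^2/2=4/800$.

Call an edge *weak* if it joins two probes or two different groups. Given the class, two probes $(S,U)$ and $(S',U')$ of one group have density

$$1+\tfrac1{20}UU'\mathbf 1[S=S']+\tfrac1{20}SS'$$

relative to the uniform law. Their mutual information is at most the $\chi^2$ divergence, which is $3/800$. For probes in different groups the middle term is absent. A hub is independent of any one attribute of another group, given the class. So every weak edge has conditional mutual information at most $3/800$.

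Let $\mathcal E$ be the event that every cell frequency of every table $N_{ab}$ is within $3\alpha$ of its probability. By Hoeffding's inequality and $n\le N$, we have $\Pr(\mathcal E^c)=O(N^{-16})$. On $\mathcal E$, equation 4 shows that every spoke outweighs every weak edge by a factor $e^{\Omega(N)}$.

#### B.2.3 Summing over Trees

For a probe $i$, let $w_{ij}=W_{ij}/\sum_lW_{il}$, where $j$ and $l$ range over the hubs of its group.

**Lemma 2.** *On $\mathcal E$, the margin of TBMATAN is $\sum_iZ_i+O(k^2\log N)$, where the sum is over probes and*

$$Z_i=\ln\frac{\sum_jw_{ij}\hat P(x_i\mid H_j,c)}{\sum_jw_{ij}\hat P(x_i\mid H_j,-c)}.$$

**Proof.** Fix the test attributes and either class. Smoothing puts every factor of $\hat P_T$ between $N^{-O(1)}$ and $N^{O(1)}$. Thus spokes outweigh weak edges by $e^{\Omega(N)}$ under both weightings $W_e$ and $W_e\psi_e$.

Call a tree *reducible* if replacing one of its weak edges by a spoke gives another spanning tree. Choose one such replacement for each reducible tree. At most $n^4$ trees have the same image, so reducible trees carry a fraction at most $n^4e^{-\Omega(N)}$ of either total weight.

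In an irreducible tree, no spoke crosses the cut defined by a weak edge. The spokes connect each group, so such a cut splits no group. Deleting all weak edges therefore leaves at most $k$ components, and there are at most $k-1$ weak edges.

Call a probe *pendant* if its only edge in the tree is a spoke. Any other probe meets a weak edge or at least two spokes. By acyclicity, at most $k-1$ probes per group meet two or more spokes. An irreducible tree thus has at most $2k^2$ nonpendant probes. Restricting both sums in equation 1 to the trees with at most $2k^2$ nonpendant probes changes their ratio by a factor $1+o(1)$.

Partition these trees by the *core* that remains when the pendant probes are deleted. For a given core, the deleted probes choose their hubs freely. The $W$-weighted mean of $\prod_{e\in T}\psi_e$ over that part is

$$\prod_{e\in\text{core}}\psi_e\;\prod_{i\text{ pendant}}\sum_jw_{ij}\psi_{ij}.$$

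The core has $O(k^2)$ vertices. For every core, this expression therefore equals the product of $\sum_jw_{ij}\psi_{ij}$ over all probes, up to a factor $e^{O(k^2\log N)}$. The class and hub marginals contribute another such factor. Finally, $\hat P(x_i\mid c)\psi_{ij}=\hat P(x_i\mid H_j,c)$. Take the ratio for the two classes. ∎

Let $\mathcal F$ record everything except the probe values, for both the training and test observations. This comprises the classes, types, signs $\gamma$ and hubs. Given $\mathcal F$, the $Z_i$ are independent. They are $O(1)$ on $\mathcal E$ and $O(\log N)$ always, so $\mathbb EZ_i^2=O(1)$. Hence

$$\mathbb E\Big(\sum_iZ_i-\sum_i\mathbb E[Z_i\mid\mathcal F]\Big)^2=O(n).\tag{5}$$

Both $\sqrt n$ and $k^2\log N$ are $o(n\alpha)$. It therefore suffices to prove that

$$\sum_i\mathbb E[Z_i\mid\mathcal F]=\Omega(n\alpha)\quad\text{with high probability.}\tag{6}$$

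#### B.2.4 The Weights of One Probe

Fix a probe and drop its index. Let $y_{jt}$ be the value of $y_j$ in training observation $t$, and let $I$ be the set of free training observations. Put

$$Y_j=\sum_ty_{jt},\qquad R_j=\sum_{t\in I}y_{jt}.$$

By (a), $Y_j-R_j$ does not depend on $j$. Given $I$, the $R_j$ are independent sums of $|I|$ uniform signs. With high probability $|I|\ge N/3$.

For the spoke to hub $j$, consider $\hat I_j-\frac1N\sum_t\ln(1+\rho y_{jt})$. This is a signed sum of four Kullback–Leibler divergences between empirical and true tables: the spoke table, its two attribute–class marginals, and the class marginal. All their true cell probabilities are bounded below, so on $\mathcal E$ each divergence is $O(\alpha^2)$. Also $\ln(1+\rho y)=\theta y+\text{const}$ for $y=\pm1$, where $\theta=\operatorname{artanh}\rho$. Equation 4 now gives

$$\ln(w_j/w_l)=\theta(R_j-R_l)+O(\log N)\quad\text{on }\mathcal E.\tag{7}$$

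Let $J$ be the first index maximizing $Y_j$, and put $\hat\rho=Y_J/N$. Selecting $J$ biases its estimated table by order $\alpha$, which is as large as the effect we seek. The next lemma shows that, to this order, the bias is the same for both classes.

**Lemma 3.** *Let*

$$\Delta=\sum_jw_j\max_{s,u,h,c}\Big|\hat P\big((S,U)=(s,u)\mid H_j=h,c\big)-\tfrac14(1+\hat\rho\,uh^{cs})\Big|.$$

*Then $\mathbb E\Delta=o(\alpha)$.*

**Proof.** By Fact 3, the probability that some two of the $R_j$ are within $\ln^2N$ of each other is $O(k^2\ln^2N/\sqrt N)+o(1)=o(1)$. Equation 7 then implies $\mathbb E(1-w_J)=o(1)$. On $\mathcal E$, every maximum in $\Delta$ is $O(\alpha)$. The terms with $j\ne J$ thus contribute $o(\alpha)$ in expectation.

For the remaining term, condition on the whole array $(y_{jt})$, which determines $J$ and $\hat\rho$. By (b), each training observation falls independently and uniformly into one of the 16 cells of table $J$ compatible with $y_{Jt}$. A cell count therefore has conditional mean $N(1+\hat\rho\,uh^{cs})/32$ and variance at most $N$.

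These means correspond to the conditional probabilities $\frac14(1+\hat\rho\,uh^{cs})$. On $\mathcal E$, passing from frequencies to conditional probabilities is Lipschitz, and smoothing adds $O(1/N)$. So this term contributes $O(N^{-1/2})=o(\alpha)$. The event $\mathcal E^c$ contributes $O(N^{-16})$. ∎

The next lemma shows that the probe is undecided often enough.

**Lemma 4.** *Let $q=1-\sum_jw_j^2$. There is a constant $c_1>0$ such that $\mathbb E[q\mid\mathcal F]\ge c_1\alpha$ with high probability.*

**Proof.** Let $w^{(t)}$ be the weights obtained after negating the probe's $U$ in a hard training observation $t$. Given $\mathcal F$, this change preserves the law of the data. It leaves $I$ unchanged and negates every $y_{jt}$. Hence $\mathbb E[R_1\mid\mathcal F]=0$, and

$$\mathbb E\Big[\sum_jw_jR_j\Bigm|\mathcal F\Big]=\frac12\,\mathbb E\Big[\sum_{t\in I}\sum_j\big(w_j-w_j^{(t)}\big)y_{jt}\Bigm|\mathcal F\Big].\tag{8}$$

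We first bound the right side from above. The change moves one count in each spoke table and one in the probe's own table. On $\mathcal E$, equation 2 shows that it multiplies $W_j$ by a factor $\beta_j=(11/9)^{\pm1}(1+o(1))$, which lies in $[1/2,2]$. With $\bar\beta=\sum_lw_l\beta_l$,

$$\sum_j\big|w_j-w_j^{(t)}\big|=\sum_jw_j\frac{|\beta_j-\bar\beta|}{\bar\beta}\le3\sum_jw_j(1-w_j)=3q.$$

So the right side of equation 8 is at most $\frac32N\,\mathbb E[q\mid\mathcal F]+N\Pr(\mathcal E^c\mid\mathcal F)$.

We now bound the left side from below. By equation 7, on $\mathcal E$ a hub whose $R_j$ is a large enough multiple of $\log N$ below the maximum has weight at most $N^{-3}$. Thus $\sum_jw_jR_j\ge\max_jR_j-O(\log N)$ on $\mathcal E$. The left side is therefore at least

$$\mathbb E\big[\max_jR_j-R_1\bigm|\mathcal F\big]-O(\log N)-2N\Pr(\mathcal E^c\mid\mathcal F).$$

Apply Fact 3 with $a^2=(\ln k)/(2C)$. Given $I$ with $|I|\ge N/3$, each $R_j$ independently reaches $a\sqrt{|I|}$ with probability at least $k^{-1/2}$. Also $\mathbb ER_1^2\le N$. So the nonnegative variable $\max_jR_j-R_1$ is $\Omega(\sqrt{N\ln k})=\Omega(N\alpha)$ with high probability.

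By Markov's inequality, with high probability this event has conditional probability at least $1/2$ given $\mathcal F$, and $\Pr(\mathcal E^c\mid\mathcal F)\le1/N$. The left side of equation 8 is then $\Omega(N\alpha)$. Comparing the two bounds proves the lemma. ∎

#### B.2.5 Summing over Probes

**Hard test observations.** Fix a probe. Let $\zeta$ be the common test value of the coordinates $H_j^{-c\gamma}$ in its group, and let $\mu=\sum_jw_jH_j^{c\gamma}$. On $\mathcal E$,

$$Z=S\gamma\,\ln\frac{1+\hat\rho U\mu}{1+\hat\rho U\zeta}+O(\Delta).$$

Average over the test values of $S$ and $U$. Since $S\gamma$ has mean $1/4$ and $\hat\rho=\rho+o(1)$, for large $n$ the first term becomes

$$\frac18\ln\frac{1-\hat\rho^2\mu^2}{1-\hat\rho^2}\;\ge\;\frac{\hat\rho^2}8(1-\mu^2)\;\ge\;\frac{1-\mu^2}{1000}.$$

For a probe $i$ of group $g$, Lemma 3 therefore gives $\mathbb E[Z_i\mid\mathcal F]\ge X_g/1000-\delta_i$. Here $\delta_i\ge0$ includes the contribution of $\mathcal E^c$ and satisfies $\mathbb E\delta_i=o(\alpha)$ uniformly in $i$, and

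$$X_g=\mathbb E[1-\mu^2\mid\mathcal F]=\sum_{j\ne l}\mathbb E[w_jw_l\mid\mathcal F]\,\big(1-H_j^{c\gamma}H_l^{c\gamma}\big).$$

The coefficients $\mathbb E[w_jw_l\mid\mathcal F]$ depend only on the training part of $\mathcal F$. They are the same for all probes of the group, and they add up to $q_g=\mathbb E[q\mid\mathcal F]$.

Given the training part of $\mathcal F$, the $X_g$ are independent, lie in $[0,2q_g]$ and have mean $q_g$. Each is thus at least $q_g/2$ with probability at least $1/3$. By Lemma 4 and Markov's inequality, with high probability at least half the groups have $q_g\ge c_1\alpha$. Since $k\to\infty$, with high probability at least an eighth of the groups have $X_g\ge c_1\alpha/2$.

Each group has $(1+o(1))n/k$ probes, and $\sum_i\delta_i=o(n\alpha)$ in probability. This proves equation 6 for hard test observations.

**Easy test observations.** On $\mathcal E$,

$$Z_i=\ln\frac{1+\rho Uz^{cS}}{1+\rho Uz^{-cS}}+o(1).$$

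Given $\mathcal F$, the first term has mean $0$ if $z^+=z^-$ and mean $\theta$ otherwise. With high probability at least a third of the groups have $z^+\ne z^-$. The sum in equation 6 is then $\Omega(n)$.

By Lemma 2 and equations 5 and 6, the margin tends to $+\infty$ in probability. Both the error rate and the soft error tend to zero. ∎

### B.3 Proofs of Theorems 3 and 4

#### B.3.1 Sources Made of Triangles

There are $G\ge2$ groups, each with one probe and two hubs. The class is uniform. Independently of it, an observation is easy with probability $\pi$ and hard otherwise. Given the class and the type, the groups are independent.

In each group $(S,U)$ is uniform, and the hubs are given by $H_j^{cS}=Uy_j$ and $H_j^{-cS}=Uy_j'$. The vectors $y$ and $y'$ are built from two further independent signs $\xi$ and $\xi'$, with $\xi'$ uniform.

| Observation | $(y_1,y_2)$ | $(y_1',y_2')$ | $\mathbb E\,\xi$ |
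|---|---|---|---|
| Easy, both theorems | $(\xi,\xi)$ | $(\xi',-\xi')$ | $1$ |
| Hard, Theorem 3 | $(\xi,\xi)$ | $(\xi',-\xi')$ | $\eta$ |
| Hard, Theorem 4 | $(\xi',-\xi')$ | $(\xi,\xi)$ | $0$ |

Put $\rho=\mathbb Ey_j$. This is $\pi+(1-\pi)\eta$ in Theorem 3 and $\pi$ in Theorem 4, and it will lie in $(0,1/2]$. There are three kinds of edges.

- The two hubs of a group are, in both classes, uniform over the pairs that differ in exactly one coordinate. Their conditional mutual information is $\ln2$.
- A spoke has cell probabilities $(1+\rho y_j)/32$. Its conditional mutual information is strictly between $0$ and $\ln2$, and is the same for all spokes.
- Two attributes in different groups are independent given the class, because each attribute is uniform given the class and the type.

Call a tree *good* if it contains the hub–hub edge and one spoke of every group. The good trees are exactly those of maximum total conditional mutual information. Almost surely, as $N\to\infty$, TAN+MS eventually selects a good tree, and by equation 4 the posterior mass of the other trees tends to zero.

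At every possible test observation, all factors of $\hat P_T$ have positive limits under both classes. Only for spokes do the limits depend on the class: they are $1+\rho y_j$ for the true class and $1+\rho y_j'$ for the other. Among good trees, the spokes can be chosen independently of each other and of the edges between groups. The margin is therefore

$$\sum_{g=1}^G\ln\frac{1+\rho\big(w_gy_1+(1-w_g)y_2\big)}{1+\rho\big(w_gy_1'+(1-w_g)y_2'\big)}+o(1),\tag{9}$$

where $y$ and $y'$ refer to group $g$. For TBMATAN, $w_g=W_1/(W_1+W_2)$ is the relative weight of the group's first spoke. For TAN+MS, $w_g\in\{0,1\}$. The latter also holds, in probability, for a posterior draw, whose parameters have the same limits.

Given the weights and the test type, the summands are independent and at most $\ln3$ in absolute value.

#### B.3.2 Proof of Theorem 3

Take $\pi=\varepsilon/4$ and write $\theta=\operatorname{artanh}\rho$, so that $\pi\le\theta<1$. On a hard observation, summand $g$ of equation 9 has mean

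$$\theta\eta+\frac12\ln\frac{1-\rho^2}{1-\rho^2(2w_g-1)^2}\;\le\;\eta-2\pi^2w_g(1-w_g).\tag{10}$$

If $w_g\in\{0,1\}$, the mean is $\theta\eta$ on hard observations and $\theta$ on easy ones.

We next show that the TBMATAN weights stay away from $0$ and $1$. Let $(m_1,\dots,m_d)$ be a uniform multinomial with total $m\to\infty$, and fix $a>0$. Taylor's theorem and $(\ln\Gamma)''(t)\sim1/t$ give, in probability,

$$\sum_i\ln\Gamma(m_i+a)=d\ln\Gamma(m/d+a)+\big(\tfrac12+o(1)\big)\sum_i\frac{(m_i-m/d)^2}{m/d}.$$

The linear terms cancel, and the last sum converges in law to $\chi^2_{d-1}$.

In this source $y_1=y_2$ in every observation. Given these values, each spoke table consists of two uniform multinomials on 16 cells, and their totals are the same for both spokes. Each hub–class table is a uniform multinomial on 8 cells with total $N$. The probe–class table is common to the two spokes.

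All leading terms therefore cancel in $\ln(W_1/W_2)$. Its absolute value is at most $\frac12+o(1)$ times a sum of six statistics, each with limit law $\chi^2_{15}$ or $\chi^2_7$. These laws have exponential tails. So there is $B=O(\log(1/\varepsilon))$, independent of $\eta$ and $G$, such that

$$\Pr\big(|\ln(W_1/W_2)|>B\big)\le\varepsilon/8\quad\text{for all large }N.$$

Put $b=e^{-B}/4$ and $\eta=\pi^2b/2$. By Markov's inequality, with probability at least $1-\varepsilon/4$, at least half the groups have $w_g(1-w_g)\ge b$. For such a dataset, equation 10 shows that the sum in equation 9 has mean at most $G(\eta-\pi^2b)=-G\eta$ on hard observations. For any single good tree, its mean is at least $G\pi\eta$ on both types.

Take $G$ to be a sufficiently large multiple of $\log(1/\varepsilon)/(\pi\eta)^2$, which is polynomial in $1/\varepsilon$. By Hoeffding's inequality, the sum is within $G\pi\eta/2$ of its mean except with probability $\varepsilon/4$.

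For large $N$, the two single-tree classifiers thus have error rate at most $\varepsilon$. TBMATAN can be right only if the test observation is easy, the dataset is exceptional or the sum deviates. These events have total probability at most $3\varepsilon/4+o(1)$. ∎

#### B.3.3 Proof of Theorem 4

Take $\pi=\rho=1/5$. In a hard observation of class $c$, each group is uniform over the configurations in which the hubs differ in exactly one coordinate and $c=-SH_1^+H_2^+$.

Consider negating $S$ in all probes, negating both coordinates of all first hubs, and negating both coordinates of all second hubs. Each of these three maps preserves the hard law when the class is reversed. A function of two attributes is unaffected by at least one of them. Lemma 1 gives the bound $1/10$ for every TAN model, and Theorem 1 transfers the bound on soft error to every Bayesian average.

For SSTBMATAN, let $I_e$ be the true conditional mutual information of edge $e$. Its smallest value is $0$ and its largest is $\ln2$. By equation 4, almost surely

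$$\tilde W_e\to10^{-K(1-I_e/\ln2)}\qquad(N\to\infty).$$

All good trees have the same limiting weight. For fixed $G$, the limiting share of the other trees tends to zero as $K\to\infty$. So the limiting margin is the sum in equation 9 with every $w_g=1/2$, up to an error that is below $1$ once $K\ge K_0(G)$.

On an easy observation, every summand equals $\ln(1+\rho)>0$. On a hard one, the summands are independent copies of $-\ln(1+\rho\xi)$, which has mean $-\frac12\ln(1-\rho^2)>0$. Choose $G$ so that the sum exceeds $2+\ln(4/\varepsilon)$ with probability at least $1-\varepsilon/4$, and then choose $K_0$. For each $K\ge K_0$ and all large $N$, the error rate and soft error are at most $\varepsilon$. ∎

## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics, 37*.

Bhattacharyya, A., Gayen, S., George John, P., Sen, S., & Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

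Bhattacharyya, A., Gayen, S., Price, E., & Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*. arXiv:2011.04144.

Cerquides, J., & López de Mántaras, R. (2003). Tractable Bayesian learning of tree augmented naive Bayes models. *ICML*.

Cerquides, J., & López de Mántaras, R. (2005). TAN classifiers based on decomposable distributions. *Machine Learning, 59*.

Clarke, B. (2003). Comparing Bayes model averaging and stacking when model approximation error cannot be ignored. *JMLR, 4*.

Devroye, L., & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Domingos, P. (2000). Bayesian averaging of classifiers and the overfitting problem. *ICML*.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability, 6*.

Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning, 29*.

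Gelfand, A. E., & Dey, D. K. (1994). Bayesian model choice: Asymptotics and exact calculations. *JRSS B, 56*.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning, 18*.

Grünwald, P., & Langford, J. (2004). Suboptimal behavior of Bayes and MDL in classification under misspecification. *COLT*. arXiv:math/0406221.

Grünwald, P., & van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis, 12*.

Masegosa, A. R. (2020). Learning under model misspecification: Applications to variational and ensemble methods. *NeurIPS*. arXiv:1912.08335.

Meila, M., & Jaakkola, T. (2000). Tractable Bayesian learning of tree belief networks. *UAI*.

Minka, T. (2000). Bayesian model averaging is not model combination. Technical note.

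Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS, 133*.
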